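# Landau's function for finite Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain with rational transition probabilities and integer rewards has a rational gain vector. We ask how large the lowest common denominator of this vector can be if many recurrent classes are allowed. For deterministic chains, the answer is Landau's function. For chains with $n$ states whose probabilities are multiples of $1/M$, with $M\ge2$ fixed, we show that the maximum is
$$M^n\exp\bigl((\log M+o(1))\,n\log\log n/\log n\bigr),$$
and we extend this to all $M=o(n)$. We also determine, up to $1+o(1)$ in the exponent, the best factor that can replace $3^{s/2}$ in Skomra's bound $3^{s/2}D$. Here $s$ is the number of recurrent states and $D$ bounds the product of the row denominators. The lower bounds come from constructions of irreducible chains with prescribed denominators and nearly the least possible number of states.

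## 1. Introduction

This note is concerned with the following question. Let $P$ be a stochastic $n\times n$ matrix with rational entries, let $r\in\mathbb Z^n$, and let
$$\chi=\lim_{N\to\infty}\frac1N\sum_{t<N}P^tr$$
be the *gain* vector. How large can the lowest common denominator $\operatorname{den}(\chi)$ be? If $P$ has entries in $\{0,1\}$, then $\chi$ consists of averages of $r$ over cycles. The answer is then Landau's function $g(n)$, the largest order of a permutation of $n$ elements, which satisfies $\log g(n)\sim\sqrt{n\log n}$ [6]. We look for the analogue of Landau's theorem when random transitions are allowed.

### 1.1. Context and motivation

The value of a stochastic mean payoff game is the gain of the chain induced by optimal positional strategies. Bounds on its denominator tell an approximation algorithm when it can round to the exact value, see [1, 3].

Suppose that the entries of $P$ are multiples of $1/M$, and let $D(P)$ be the product, over the rows of $P$, of their lowest common denominators. Skomra [9] proved that the stationary distribution of an irreducible chain has denominator at most $\min\{nD(P),nM^{n-1}\}$, and that no constant factor can be gained in general. For an arbitrary chain with $s$ recurrent states, he deduced that
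$$\operatorname{den}(\chi)\le 3^{s/2}D(P). \tag{1}$$
His proof gives the slightly smaller factor $e^{s/e}$, and we know of no later improvement.

Unlike the bound for irreducible chains, (1) comes with no matching construction. The evidence cited in [9] for the necessity of a large factor is an example with one random state, due to Boros, Elbassioni, Gurvich, and Makino [2]. With one random state, however, the factor is at most $n\,g(n)=e^{O(\sqrt{n\log n})}$, see Remark 2.3. This leaves a wide gap.

The source of the difficulty is arithmetic. Many small recurrent classes could produce an exponential factor, but only if their denominators are coprime, and small classes can produce only a limited supply of primes. So we need to know *which* integers close to Skomra's bound occur as denominators.

### 1.2. Main results

All logarithms are natural unless a base is indicated. An *$M$-chain* is a Markov chain whose transition probabilities are multiples of $1/M$, where $M\ge2$ is an integer. A state is *random* if it has at least two successors. We consider the following maxima of $\operatorname{den}(\chi)$, over all integer rewards and all chains with at most $n$ states:

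- $G(n,M)$ is the maximum over $M$-chains;
- $G(n,k,M)$ is the maximum over $M$-chains with at most $k$ random states;
- $\Lambda(n,D)$ is the maximum over rational chains with $D(P)\le D$.

In particular, $\Lambda(n,1)=G(n,0,M)=g(n)$.

**Theorem 1.1.** *Let $M=M(n)\ge2$ satisfy $n/M\to\infty$, and put $\mu=\max\{eM,\ \log n/\log M\}$. Then*
$$\log\frac{G(n,M)}{M^n}\sim\frac n\mu\log\frac\mu M .$$
*The lower bound already holds for the denominator of a single coordinate of $\chi$, with rewards in $\{0,1\}$.*

For fixed $M$, this reads
$$G(n,M)=M^n\exp\Bigl((\log M+o(1))\frac{n\log\log n}{\log n}\Bigr).$$
If instead $\log n\le M=o(n)$, then the factor next to $M^n$ is $\exp((1+o(1))\,n/(eM))$.

The second theorem describes the whole passage from Landau's function to the exponential regime. It covers two settings.

- **(A)** $D=D(n)\ge1$ is any integer. We put $L=\log D$, $E=\log\Lambda(n,D)-L$, and $\mathcal D=\{1,2,3,\dots\}$.
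- **(B)** $M\ge2$ is fixed and $0\le k=k(n)\le n$. We put $L=k\log M$, $E=\log G(n,k,M)-L$, and $\mathcal D=\{1,M,M^2,\dots\}$.

The statement involves two functions. For $u\ge0$, let $d(u)$ be the smallest $d\in\mathcal D$ that minimizes $u/d+\log d$. This is a nondecreasing step function, equal to $1$ near $0$ and tending to infinity. For $y>0$ put
$$A(y)=2\int_0^y\frac{u}{d(u)}\,\mathrm du,\qquad B(y)=2\int_0^y\log d(u)\,\mathrm du .$$
The ratio $B/\sqrt A$ is continuous and vanishes near $0$. It is unbounded because $A(y)\le y^2$. Given $t\ge0$, choose $y>0$ with $B(y)/\sqrt{A(y)}=t$ and set $\Phi(t)=y/\sqrt{A(y)}$. Our proof works for every such $y$, so the choice does not affect $\Phi(t)$. Note that $\Phi(0)=1$.

Next, let $\Psi$ be the piecewise affine function through the points $(1/a,\ (\log a)/a)$ for $a=3,4,\dots$, extended by $\Psi(c)=(\log3)/3$ for $1/3\le c\le\infty$.

**Theorem 1.2.** *Put $\nu=\sqrt{n/\log n}$. In both settings, the following holds as $n\to\infty$.*

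*i) If $L/\nu\to t\in[0,\infty)$, then $E\sim\Phi(t)\sqrt{n\log n}$.*

*ii) If $L/\nu\to\infty$ and $L=o(n\log n)$, then $E\sim\rho\log(n/\rho)$, where $\rho=\dfrac{L}{2\log(L/\nu)}$.*

*iii) If $L/(n\log n)\to c\in(0,\infty]$, which can happen only in (A), then $E\sim\Psi(c)\,n$.*

Every sequence of parameters has a subsequence that falls under one of these cases. Our upper bounds use only the number of recurrent states, and our examples have no transient states. Thus, with $s$ in place of $n$, setting (A) identifies the best factor in (1). It is exponential in $s$ only when $\log D$ has order at least $s\log s$, and the best base is $3^{1/3}$.

One might expect $G(n,k,M)$ to be close to $M^kg(n)$, but this is far from true. If $M$ is fixed and $k\sim n^\alpha$ with $1/2<\alpha<1$, then case ii) gives
$$\log G(n,k,M)\sim\frac{\alpha}{2\alpha-1}\,k\log M .$$
For instance, $k\sim n^{2/3}$ fair coins can produce a denominator with $(2+o(1))k$ bits.

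For fixed $M$, the key to the lower bounds is a converse to Skomra's bound $nM^{n-1}$.

**Theorem 1.3.** *Let $M\ge2$ and $n\ge20M$. Every positive integer $q\le nM^{n-3}/5$ that is coprime to $M$ is the denominator of a stationary probability of an irreducible $M$-chain with at most $n$ states.*

Hence, for fixed $M$ and large $q$ coprime to $M$, the least number of states needed to obtain the denominator $q$ is $\log_Mq-\log_M\log q+O(1)$.

The classical way to build a prescribed probability spends one random state on each digit. This idea appears in the work of Knuth and Yao [5] and, for rational absorption probabilities, in that of Zhou, Chen, and Bruck [10]. We use it too, but on its own it misses the factor $n$ in Theorem 1.3, and this factor is responsible for the entire second term in Theorem 1.1. We recover it by making each of a subset of the states carry several digits, while the other states lengthen the return time.

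### 1.3. Organization of the paper

Section 2 reduces the upper bounds to an arithmetic problem and introduces our building blocks. Section 3.1 proves Theorem 1.3 and a sharper construction for large $M$. Theorems 1.1 and 1.2 are proved in Sections 3.2 and 3.3.

## 2. Preliminaries

### 2.1. From recurrent classes to the gain

Let $C_1,C_2,\dots$ be the recurrent classes of a chain, with sizes $m_\ell$ and stationary distributions $\pi^{(\ell)}$, and let $T$ be the set of transient states. We write $D_\ell$ and $D_T$ for the products of the row denominators over $C_\ell$ and over $T$. If $\psi(i,C_\ell)$ is the probability of reaching $C_\ell$ from $i$, then by [8, Appendix A.4],
$$\chi_i=\sum_\ell\psi(i,C_\ell)\sum_{j\in C_\ell}\pi_j^{(\ell)}r_j. \tag{2}$$

**Theorem 2.1** ([9, Theorems 1.1 and 1.3]). *In an $M$-chain, $\operatorname{den}(\pi^{(\ell)})\le m_\ell\min\{D_\ell,M^{m_\ell-1}\}$ for every $\ell$. The numbers $\psi(i,C_\ell)$, over all $i$ and $\ell$, have a common denominator that is at most $D_T$.*

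**Lemma 2.2.** *For every $M$-chain, after renumbering the classes, there are $p\ge0$ and pairwise coprime integers $2\le q_1<\dots<q_p$ such that*
$$\operatorname{den}(\chi)\le D_T\,q_1\cdots q_p\qquad\text{and}\qquad q_\ell\le m_\ell\min\{D_\ell,M^{m_\ell-1}\}\quad(\ell\le p).$$

*Proof.* Let $Q$ be the least common multiple of the numbers $\operatorname{den}(\pi^{(\ell)})$. By (2) and Theorem 2.1, we have $\operatorname{den}(\chi)\le D_TQ$. Assign each maximal prime power dividing $Q$ to one class whose denominator it divides. Let $q_\ell$ be the product of the prime powers assigned to $C_\ell$, and leave out the classes with $q_\ell=1$. Then $Q=\prod q_\ell$, and $q_\ell$ divides $\operatorname{den}(\pi^{(\ell)})$. ∎

*Remark 2.3.* Since $m\le3^{m/3}$ for all positive integers $m$, the lemma gives $\operatorname{den}(\chi)\le3^{s/3}D(P)$. Also, a class without random states is a cycle, so such classes together contribute at most $g(n)$ to $Q$. A chain with $k$ random states therefore satisfies $\operatorname{den}(\chi)\le n^kg(n)D(P)$.

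### 2.2. Acyclic networks

**Definition 2.4.** A *network* is a finite Markov chain with an absorbing *sink* and a distinguished other state, the *root*, whose only directed cycle is the loop at the sink. The sink is not counted among the states. We write $h(v)$ for the expected number of steps from $v$ to the sink. The value of $h$ at the root is the *duration* of the network. An *$M$-network* is a network that is an $M$-chain.

The duration is at most the number of states. To *close* a network, we delete the states that cannot be reached from the root and redirect all edges entering the sink to the root. This increases neither the row denominators nor the number of random states.

**Lemma 2.5.** *Closing a network of duration $h$ gives an irreducible chain in which the root has stationary probability $1/h$.*

*Proof.* Every remaining state can be reached from the root and leads back to it. The mean return time to the root is $h$. ∎

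We use three building blocks.

A *path* consists of states $u_j$, where $u_0$ is the sink and $u_j$ moves to $u_{j-1}$. Thus $h(u_j)=j$.

A *trunk* consists of states $t_j$, where $t_0$ is the sink and $t_1$ moves to $t_0$. For $j\ge1$, the state $t_{j+1}$ moves to $t_j$ with probability $1-1/M$ and to $t_{j-1}$ with probability $1/M$. The increments $\delta_j=h(t_j)-h(t_{j-1})$ satisfy $\delta_1=1$ and $\delta_{j+1}=1-\delta_j/M$. Hence $\delta_j=\sum_{i=0}^{j-1}(-1/M)^i$, which gives the following properties for $j\ge1$.

- **(T1)** $M^{j-1}\delta_j$ and $M^{j-1}h(t_j)$ are integers congruent to $\pm1$ modulo $M$.
- **(T2)** $1-1/M\le\delta_j\le1$, and $\delta_j\le1-M^{-1}+M^{-2}\le1-M^{-2}$ if $j\ge2$.
- **(T3)** $h(t_{j+1})-2h(t_j)+h(t_{j-1})=(-1/M)^j$.

A *ladder* of length $N\ge1$, with integer parameter $1\le b<M$, is placed on top of existing states. It consists of new states $v_1,\dots,v_N$, and $v_1$ is the root. The ladder *ends* at $v_{N+1}$, which is an existing state or the sink. Each $v_i$ moves to $v_{i+1}$ with probability $\theta=b/M$. It also has $M-b$ *exits*, each of probability $1/M$, leading to existing states or to the sink. If $U_i$ is the multiset of their targets, then
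$$h(v_1)=\sum_{i=1}^N\theta^{i-1}\Bigl(1+\frac1M\sum_{w\in U_i}h(w)\Bigr)+\theta^Nh(v_{N+1}). \tag{3}$$
For $b=1$, put $H=h(v_{N+1})$ and $\gamma_N=\sum_{i=0}^{N-1}M^{-i}\in[1,2)$. Then (3) becomes
$$h(v_1)=H+\gamma_N+\sum_{i=1}^NM^{-i}\sum_{w\in U_i}\bigl(h(w)-H\bigr). \tag{4}$$

### 2.3. Prime numbers

Let $\wp_\ell$ be the $\ell$th prime. We use the prime number theorem and two of its standard consequences. First,
$$\sum_{\ell\le p}\log\wp_\ell=p\log p+p\log\log p+O(p). \tag{5}$$
Second, for fixed $z>0$ and a fixed bounded piecewise continuous function $f$ on $[0,z]$,
$$\sum_{q\le z\sigma,\ q\text{ prime}}f(q/\sigma)=\Bigl(\int_0^zf+o(1)\Bigr)\frac{\sigma}{\log\sigma}\qquad(\sigma\to\infty). \tag{6}$$

We also need the following case of the Siegel–Walfisz theorem [4, Chapter 22]. There is $c_1>0$ such that, uniformly for $Q\le(\log x)^2$ and $\gcd(a,Q)=1$,
$$\sum_{\substack{q\le x,\ q\text{ prime}\\ q\equiv a\ (\mathrm{mod}\ Q)}}\log q=\frac{x}{\varphi(Q)}+O\bigl(xe^{-c_1\sqrt{\log x}}\bigr). \tag{7}$$

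## 3. Proofs of the main theorems

### 3.1. Chains with a prescribed denominator

We begin with two simple constructions.

**Lemma 3.1.** *a) Let $d$ be a positive integer. If $h\ge1$ and $dh\in\mathbb Z$, then $h$ is the duration of a network with $\lceil h\rceil$ states and $D(P)\le d$.*

*b) Let $j\ge0$ be an integer. If $h\ge2$ and $M^jh\in\mathbb Z$, then $h$ is the duration of an $M$-network with at most $h+j$ states, at most $j$ of which are random.*

*Proof.* For a), take a path with $\lceil h\rceil-1$ states. Add a root that moves to $u_{\lceil h\rceil-1}$ with probability $h-\lfloor h\rfloor$, and to $u_{\lfloor h\rfloor-1}$ otherwise. This also proves b) for $j=0$.

For $j\ge1$, write $h-\gamma_j=a+\sum_{i=1}^jx_iM^{-i}$ with integers $a\ge0$ and $0\le x_i<M$. On a path with $a+1\le h$ states, place a ladder of length $j$ with $b=1$ that ends at $u_a$. Send $x_i$ exits of $v_i$ to $u_{a+1}$ and the others to $u_a$. By (4), the duration is $h$. ∎

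In b), the size of $h$ and its digits are paid for separately. The next lemma removes the first cost, by replacing the path with a trunk and storing two digits in each state of the ladder.

**Lemma 3.2.** *Let $K\ge16$ be an integer. If $4\le h\le K/4$ and $M^Kh\in\mathbb Z$, then $h$ is the duration of an $M$-network with $K+3$ states.*

*Proof.* Let $a$ be an integer with $2\le a\le K/2$, and put $N=K-a+1$. Take a trunk $t_1,\dots,t_a$, and add states $t'_{a-1}$ and $t'_a$ that move to $t_{a-1}$ and $t_a$ respectively. On top, place a ladder of length $N$ with $b=1$ that ends at $t_{a-1}$. This uses $K+3$ states.

At $t_{a-1},t_a,t'_{a-1},t'_a$, the function $h(\cdot)-h(t_{a-1})$ takes the values $0,\ \delta_a,\ 1,\ \delta_a+1$. Let $0\le x,y<M^N$ be integers, and let $x_i,y_i$ be their $N$ digits in base $M$, most significant first. Direct the $M-1$ exits of $v_i$ to these four states, so that exactly the first $x_i$ targets have index $a$ and exactly the first $y_i$ targets are primed. By (4), the duration is
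$$S_a+\frac{x\delta_a+y}{M^N}=S_a+\frac{\beta x+M^{a-1}y}{M^K},$$
where $S_a=h(t_{a-1})+\gamma_{K-a+1}\in M^{-K}\mathbb Z$ and $\beta=M^{a-1}\delta_a$. By (T1) and (T2), $\beta$ is an integer coprime to $M$, and $0<\beta\le M^{a-1}$.

Let $z$ be an integer with $M^{K-2}\le z<M^K$. Choose $0\le x<M^{a-1}\le M^N$ with $\beta x\equiv z\pmod{M^{a-1}}$. Since $\beta x<M^{2a-2}\le z$, the integer $y=(z-\beta x)/M^{a-1}$ lies in $[0,M^N)$. Therefore every multiple of $M^{-K}$ in
$$I_a=[S_a+M^{-2},\ S_a+1)$$
occurs as a duration.

It remains to show that $h$ lies in some $I_a$. For $a=\lfloor K/2\rfloor$, (T2) gives $S_a+1\ge(a-1)/2+2>K/4$. So there is a smallest admissible $a$ with $h<S_a+1$. If $a=2$, then $h\ge4>S_2+M^{-2}$, because $S_2<3$. If $a>2$, then $S_a-S_{a-1}\le\delta_{a-1}\le1-M^{-2}$, so $h\ge S_{a-1}+1\ge S_a+M^{-2}$. In both cases $h\in I_a$. ∎

*Proof of Theorem 1.3.* By Lemma 2.5, it suffices to find an $M$-network with at most $n$ states and duration $q/M^j$ for some $j\ge0$. For $q<4$, use a path.

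Put $K=n-3$. If $q\ge4M^K$, then $4\le q/M^K\le n/5\le K/4$, and Lemma 3.2 applies. In the remaining case, choose $0\le j<K$ with $4\le q/M^j<4M$. If $j\ge16M$, apply Lemma 3.2 with $j$ in place of $K$. If $j<16M$, then Lemma 3.1 b) uses fewer than $20M\le n$ states. ∎

Theorem 1.3 loses a factor of order $M^2$ against Skomra's bound. This is too much when $M$ grows, since the best classes in Theorem 1.1 may gain only a factor $e$ each. The following construction covers a shorter range of integers, but loses only a factor $1-o(1)$.

**Lemma 3.3.** *Let $M$ exceed a suitable absolute constant, and let $m\ge M$. There is an integer $q_0$, coprime to $M$, with*
$$\bigl(1-O(M^{-1/4})\bigr)mM^{m-1}\le q_0\le mM^{m-1}$$
*and with the following property. If $q\equiv q_0\pmod{M^2}$ and $\frac12M^{m-3}\le q-q_0<M^{m-3}$, then $q/M^{m-1}$ is the duration of an $M$-network with $m$ states. The implied constant is absolute.*

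*Proof.* By Bertrand's postulate, there are two primes in $(\sqrt M,4\sqrt M]$. Their product exceeds $M$, so one of them, say $b$, does not divide $M$. We may assume that $\theta=b/M\le1/4$. Put $R=\lfloor M^{1/4}\rfloor$ and
$$i(\tau)=\lceil(\tau-2)/R\rceil\quad(3\le\tau\le m-3),\qquad N=i(m-3)+1,\qquad a=m-N .$$
The function $\tau-i(\tau)$ is nondecreasing, with first value $2$ and last value $a-2$. We take a trunk $t_1,\dots,t_a$ and a ladder of length $N$ with parameter $b$ that ends at $t_a$.

*The exits.* For $1\le i\le N$ and $1\le j\le a-2$, a *switch of type $(i,j)$* is a pair of exits of $v_i$ that has two settings. Its targets are either $(t_j,t_j)$ or $(t_{j-1},t_{j+1})$. We call the setting with the smaller duration *off*. By (3) and (T3), turning the switch on adds exactly $b^{i-1}M^{-i-j}$ to the duration.

For each $\tau$, we install $b$ switches of type $(i(\tau),\tau-i(\tau))$ and $b$ switches of type $(i(\tau)+1,\tau-i(\tau)-1)$. Each $v_i$ carries at most $2Rb$ switches, so this occupies at most $4Rb\le16M^{3/4}\le M-b$ of its exits. All other exits lead to $t_{a-1}$.

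Let $h_0$ be the duration with all switches off. Since $b^2>M$, every digit in $\{0,\dots,M-1\}$ has the form $x'+bx''$ with $0\le x',x''<b$. Thus, by setting the switches, we obtain every duration of the form
$$h_0+\sum_{\tau=3}^{m-3}x_\tau\,b^{i(\tau)-1}M^{-\tau},\qquad x_\tau\in\{0,\dots,M-1\}. \tag{8}$$

*The number $q_0$.* Put $q_0=M^{m-1}h_0$. Every exit leads to some $t_j$ with $j\le a-1$. By (T1), the sum over $i$ in (3) is therefore a multiple of $M^{-(m-2)}$. The last term of (3) then shows that $q_0$ is an integer congruent to $\pm b^N$ modulo $M$. In particular, $q_0$ is coprime to $M$.

The root moves directly to $t_{a-1}$ with probability $1-O(M^{-1/4})$. Moreover, $h(t_{a-1})\ge(1-1/M)(a-1)$, and $N\le m/R+2=O(mM^{-1/4})$. Together with $h_0\le m$, this gives the bounds on $q_0$.

*The digits.* Let $q$ be as in the statement, and put $y=(q-q_0)/M^{m-1}$. This is a multiple of $M^{-(m-3)}$ in $[\frac12M^{-2},M^{-2})$. As $b$ is invertible modulo $M$, we can choose $x_{m-3},x_{m-4},\dots,x_4$ in turn so that
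$$y-\sum_{\tau\ge\tau_0}x_\tau\,b^{i(\tau)-1}M^{-\tau}\in M^{1-\tau_0}\mathbb Z\qquad(\tau_0=m-3,\dots,4).$$
Since $i(\tau)-1\le\tau-3$, the total amount subtracted is at most
$$\sum_{\tau\ge4}M\,b^{\tau-3}M^{-\tau}=\frac{\theta}{1-\theta}M^{-2}\le\frac13M^{-2}.$$
The remainder is thus a multiple of $M^{-3}$ in $[0,M^{-2})$, so it equals $x_3M^{-3}$ for a digit $x_3$. As $i(3)=1$, the number $h_0+y=q/M^{m-1}$ has the form (8). ∎

Together, the two constructions supply many large primes, uniformly in $M$.

**Proposition 3.4.** *For every $\varepsilon\in(0,1)$ there is $m_0$ such that the following holds whenever $M\ge2$ and $m\ge\max\{m_0,eM\}$. There are at least $M^{(1-\varepsilon)m}$ primes*
$$q\ge(m/M)^{1-\varepsilon}M^m$$
*for which $q/M^j$ is, for some $j\ge1$, the duration of an $M$-network with at most $m$ states.*

*Proof.* Suppose first that $M\ge M_0$, where $M_0$ is large in terms of $\varepsilon$. Let $x=q_0$ be given by Lemma 3.3. Since $m/M\ge e$,
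$$x\ge e^{-\varepsilon}mM^{m-1}\ge(m/M)^{1-\varepsilon}M^m\ge M^m .$$
In particular, $\log x\ge m\ge M$, so the modulus $M^2$ is at most $(\log x)^2$. The interval of Lemma 3.3 lies in $[x,2x]$ and has length
$$\tfrac12M^{m-3}\ge\frac{x}{2mM^2}\ge\frac{x}{2(\log x)^3}.$$
By (7), the sum of $\log q$ over the primes $q\equiv q_0\pmod{M^2}$ in this interval is at least $x/(3(\log x)^5)$. Hence there are at least $x^{1-\varepsilon}\ge M^{(1-\varepsilon)m}$ such primes.

Now let $M<M_0$, and put $x=mM^{m-3}/10$. If $m_0$ is large, then $m\ge20M$, we have $x\ge(m/M)^{1-\varepsilon}M^m$, and the interval $(x,2x]$ contains at least $x^{1-\varepsilon}\ge M^{(1-\varepsilon)m}$ primes. For each of them, the proof of Theorem 1.3 gives a network with at most $m$ states and duration $q/M^j$. Here $j\ge1$, because $q>m$. ∎

### 3.2. Chains with a given common denominator

*Proof of Theorem 1.1.* Put $f(x)=x^{-1}\log(x/M)$. This function increases up to $x=eM$ and decreases afterwards. We must show that $\log(G(n,M)/M^n)\sim nf(\mu)$. Fix $\varepsilon\in(0,1)$.

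*Upper bound.* Since $D_T\le M^{|T|}$, Lemma 2.2 gives
$$\log\frac{\operatorname{den}(\chi)}{M^n}\le\sum_{\ell\le p}\log\frac{m_\ell}{M}=\sum_{\ell\le p}m_\ell f(m_\ell). \tag{9}$$
This is at most $nf(eM)$, which settles the case $\mu=eM$.

Otherwise $M^\mu=n$, and so $\mu\le\log_2n$. If $m_\ell\le(1-\varepsilon)\mu$, then $q_\ell\le\mu n^{1-\varepsilon}$. The numbers $q_\ell$ are distinct, so there are at most $\mu n^{1-\varepsilon}$ such indices, and each contributes at most $\mu$ to (9).

All other indices satisfy $f(m_\ell)\le f(\mu)/(1-\varepsilon)$. For $m_\ell\ge\mu$ this follows by monotonicity, and for $(1-\varepsilon)\mu<m_\ell<\mu$ it follows from $\log(m_\ell/M)\le\log(\mu/M)$. Thus (9) is at most
$$\frac{nf(\mu)}{1-\varepsilon}+\mu^2n^{1-\varepsilon}.$$
The second term is negligible, because $nf(\mu)\ge n/\mu$.

*Lower bound.* We have $\mu\to\infty$, because $\mu^\mu\ge M^\mu\ge n$. We also have $n/\mu\to\infty$. Put
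$$m=\lceil\mu/(1-\varepsilon)\rceil,\qquad p=\lfloor n/(m+1)\rfloor\sim(1-\varepsilon)n/\mu .$$
Let $m_1=\dots=m_{p-1}=m$ and $m_p=n-(p-1)(m+1)\ge m$. For each $m_\ell$, Proposition 3.4 offers at least $M^\mu\ge n$ primes. So we can choose distinct primes
$$q_\ell\ge(m/M)^{1-\varepsilon}M^{m_\ell}\qquad(\ell\le p).$$
Closing the corresponding networks gives irreducible chains $C_\ell$ with at most $m_\ell$ states. Their roots have stationary probabilities $M^{j_\ell}/q_\ell$, with $j_\ell\ge1$.

Add transient states $w_1,\dots,w_{p-1}$, and let $w_p$ be the root of $C_p$. For $\ell<p$, the state $w_\ell$ moves to $w_{\ell+1}$ with probability $1/M$, and to the root of $C_\ell$ otherwise. The resulting $M$-chain has at most $n$ states.

Give reward $1$ to the roots of $C_1,\dots,C_{p-1}$ and to every state of $C_p$ other than its root. Give reward $0$ to all other states. With $Q=q_1\cdots q_p$, formula (2) yields
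$$M^{p-1}Q\,\chi_{w_1}=\sum_{\ell<p}(M-1)M^{p-1-\ell+j_\ell}\frac{Q}{q_\ell}+\bigl(q_p-M^{j_p}\bigr)\frac{Q}{q_p}.$$
Modulo $M$, this integer is congruent to $Q$, which is a unit. Modulo $q_\ell$, all terms but the $\ell$th vanish, and that term is nonzero because $q_\ell$ is a prime larger than $M$. Therefore $\chi_{w_1}$ has denominator exactly
$$M^{p-1}Q\ge M^n(\mu/M)^{(1-\varepsilon)p}.$$
This gives $\log(G(n,M)/M^n)\ge((1-\varepsilon)^2-o(1))\,nf(\mu)$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

### 3.3. Chains with limited randomness

We first put settings (A) and (B) in a common form. In (B), implied constants may depend on $M$.

Apply Lemma 2.2 to an extremal chain. In (A), put $d_\ell=D_\ell$. In (B), put $d_\ell=M^{k_\ell}$, where $k_\ell$ is the number of random states in $C_\ell$. The numbers $q_1<\dots<q_\ell$ are pairwise coprime, so $q_\ell\ge\wp_\ell$. Hence $d_\ell\in\mathcal D$ and
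$$\wp_\ell\le m_\ell d_\ell,\qquad\sum_{\ell\le p}m_\ell\le n,\qquad\sum_{\ell\le p}\log d_\ell\le L. \tag{10}$$
Moreover, $D_T\prod_{\ell\le p}d_\ell\le e^L$, so
$$E\le\sum_{\ell\le p}\log m_\ell\le p\log(n/p). \tag{11}$$
If $p=0$, the right-hand side is read as $0$. Since $p\log(n/p)$ increases for $p\le n/e$, the upper bounds come down to estimating $p$.

**Lemma 3.5.** *If $L/\nu\to\infty$, then (10) implies $p\le(1+o(1))\rho$, where $\rho=L/(2\log(L/\nu))$.*

*Proof.* We have $\rho/\nu\to\infty$ and $\log(\rho/\nu)\sim\log(L/\nu)$. We may assume that $p\ge\rho$, so that $\log\log p\ge\log\log n-O(1)$. By (5) and (10),
$$p\log p+p\log\log n-O(p)\le L+p\log(n/p).$$
This is the same as $p\,(2\log(p/\nu)-O(1))\le L$. Hence $p\le L/(2\log(\rho/\nu)-O(1))=(1+o(1))\rho$. ∎

For the lower bounds, we say that a prime $q$ is *realized with $m$ states at cost $d\in\mathcal D$* if it is the denominator of a stationary probability of an irreducible chain with at most $m$ states, subject to the following condition. In (A), the chain must satisfy $D(P)\le d$. In (B), it must be an $M$-chain with at most $\log_Md$ random states.

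Suppose that distinct primes $q_\ell$ are realized with at most $n$ states in total, at costs whose product is at most $e^L$. Take the disjoint union of the chains, with reward $1$ at the distinguished state of each and $0$ elsewhere. Then $\operatorname{den}(\chi)=\prod q_\ell$, so
$$E\ge\sum_\ell\log q_\ell-L. \tag{12}$$

*Proof of Theorem 1.2.* **Case i).** Let $y$ be as in the definition of $\Phi(t)$, and abbreviate $A=A(y)$ and $B=B(y)$. Put $\sigma=\sqrt{n\log n/A}$. Then
$$\frac{\sigma}{\log\sigma}\sim\frac{2\nu}{\sqrt A},\qquad\frac n\sigma=\sqrt A\,\nu,\qquad L=\Bigl(\frac{B}{\sqrt A}+o(1)\Bigr)\nu,\qquad y\sigma=\Phi(t)\sqrt{n\log n}.$$

For the upper bound we combine the two budgets in (10) by a Lagrange multiplier, a device familiar from the study of $g(n)$ [7]. Let $\kappa(u)=\min_{d\in\mathcal D}(u/d+\log d)$, so that $2\int_0^y\kappa=A+B$. By (10),
$$\sum_{\ell\le p}\kappa(\wp_\ell/\sigma)\le\sum_{\ell\le p}\Bigl(\frac{m_\ell}{\sigma}+\log d_\ell\Bigr)\le\frac n\sigma+L=\Bigl(\int_0^y\kappa+o(1)\Bigr)\frac{\sigma}{\log\sigma}.$$
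Since $\kappa$ is positive on $(0,\infty)$, comparison with (6) shows that $\wp_p\le(y+o(1))\sigma$. Hence $p\le(2\Phi(t)+o(1))\nu$. Now (11) gives $E\le(\Phi(t)+o(1))\sqrt{n\log n}$.

For the lower bound, fix $0<\varepsilon<z<y$. The function $d(u)$ is bounded on $[0,z]$. So, for large $n$, Lemmas 2.5 and 3.1 realize each prime $q\in(\varepsilon\sigma,z\sigma]$ at cost $d(q/\sigma)$ with $q/d(q/\sigma)+O(1)$ states. By (6), the total number of states is at most
$$\bigl(A(z)/A+o(1)\bigr)n\le n .$$
If $t=0$, then $d(u)=1$ on $[0,y)$ and all costs equal $1$. If $t>0$, then $B(z)<B$, and the logarithms of the costs add up to at most $(B(z)/\sqrt A+o(1))\nu\le L$. Since $L=o(\sigma)$, (12) gives $E\ge(z-\varepsilon-o(1))\sigma$. We finish by letting $z\to y$ and $\varepsilon\to0$.

**Case ii).** Here $\rho=o(n)$. Indeed, for large $n$ we have $\rho\le L$, and if $L>n^{3/4}$, then $\rho\le2L/\log n$. The upper bound therefore follows from (11) and Lemma 3.5.

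For the lower bound, put $p=\lfloor\rho\rfloor$ and $m=\lfloor n/p\rfloor$, both of which tend to infinity. Let $d$ be the largest element of $\mathcal D$ that does not exceed $e^{L/p}$, so that $d\gg e^{L/p}$. We claim that there is a constant $c_0>0$ such that, for large $n$, every prime $q\in(c_0md,2c_0md]$ is realized with $m$ states at cost $d$.

In (A), take $c_0=1/2$. Then $q>d$, so $q$ is coprime to $d$, and we apply Lemma 3.1 a) to $h=q/d\le m$.

In (B), take $c_0=1/(20M^3)$. We have $d=M^j$ with $j=\lfloor k/p\rfloor\le m$, and $M<q\le mM^{j-3}/10$. If $j\ge m/2$, apply Theorem 1.3 with $j$ in place of $n$. If $j<m/2$, apply Lemma 3.1 b) to $h=q/M^j\in[2,m/2]$. This proves the claim.

Put $x=c_0md$. Since $e^{L/p}\ge e^{L/\rho}=(L/\nu)^2$, we have
$$x\gg\frac np\Bigl(\frac L\nu\Bigr)^2=\Bigl(\frac Lp\Bigr)^2p\log n .$$
As $L/p\to\infty$ and $p\le n$, it follows that $x/(p\log x)\to\infty$. So $(x,2x]$ contains at least $p$ primes. Applying (12) to $p$ of them gives
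$$E\ge p\log(c_0md)-L\ge p\log(n/p)-O(p)\sim\rho\log(n/\rho).$$

**Case iii).** Let $\lambda$ be the piecewise affine function on $[1,\infty)$ that agrees with $\log$ at the integers. It is increasing and concave. The function $x\mapsto x\lambda(1/x)$ is affine between consecutive points $1/a$, where it takes the values $(\log a)/a$. It therefore equals $\Psi$ on $(0,1/3]$ and is at most $\Psi$ on $[1/3,1]$. By (11) and Jensen's inequality,
$$E\le p\,\lambda(n/p)\le n\Psi(p/n).$$
The function $\Psi$ is continuous and nondecreasing, so this proves the upper bound if $c=\infty$. If $c<\infty$, then $\rho\sim cn$, and the upper bound follows from Lemma 3.5.

For the lower bound, fix $0<c'<\min\{c,1/3\}$ and $0<\varepsilon<1/2$, and put $p=\lfloor c'n\rfloor$. Choose integers $m_1,\dots,m_p\ge3$ with sum $n$ that differ from each other by at most one. Then $\sum\log m_\ell=n\Psi(p/n)$.

Let $d=\lfloor e^{L/p}\rfloor$. Since $c'<c$, there is $\eta>0$ such that $d\ge n^{1+\eta}$ for large $n$. Each interval $((1-\varepsilon)m_\ell d,\ m_\ell d]$ then contains more than $n$ primes, so we can pick distinct primes $q_\ell$ from these intervals. They exceed $d$, and Lemma 3.1 a) realizes $q_\ell$ with $m_\ell$ states at cost $d$. As $p\log d=L-o(n)$, (12) gives
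$$E\ge n\Psi(c')+n\log(1-\varepsilon)-o(n).$$
Letting $\varepsilon\to0$ and $c'\to\min\{c,1/3\}$ completes the proof. ∎
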